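# Calibration is Computationally Hard If and Only If One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a polynomial-time randomized forecaster can be calibrated against every small circuit that inspects its forecast. Polynomially many rounds suffice for this, so any obstacle is computational. For efficiently samplable outcomes, the answer is yes exactly when (infinitely-often) one-way functions do not exist. If one-way functions exist, the best rate on $d$ outcomes after $d^k$ rounds is about $2/k$, the same as against all tests, and a polynomial gap remains even with two outcomes. Under the learning with errors assumption, no efficient forecaster even gives low swap regret to all decision makers with three actions. This answers a question of Roth and Shi.

## 1 Introduction

A forecaster announces, day after day, a distribution over $d$ possible outcomes. The forecasts are *calibrated* if an observer who sees only the day's forecast cannot profit in the long run by betting against it. Randomization makes this achievable on every outcome sequence [FV98]. Against Lipschitz bets, it can be achieved deterministically [KF08].

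Following a question of [AM11], Hazan and Kakade [HK12] proved that a deterministic weak calibration algorithm with polynomial total running time would put $PPAD$ in $RP$. They asked about randomized forecasters, and suggested that the difficulty of calibration may be that of finding fixed points.

The number of rounds has since turned out to be superpolynomial [Pen25, FGMS25]. In high dimension it is $d^{(2+o(1))/\varepsilon}$ for rate $\varepsilon$, by a result of Zou (see [Tan27]). These bounds are information-theoretic. They even refute the hypothesis of [HK12] outright, since randomly rounding weakly calibrated forecasts gives calibrated ones. They leave open whether computation is an obstacle when the number of rounds is not.

To separate the two, we bound the observer as well, and let the bets be computed by a circuit of size $s$. An unbounded forecaster then attains rate $O(\sqrt{s\log s/T})$ after $T$ rounds. Our main result, Theorem 5, has the following consequence.

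**Corollary 1.** *The following are equivalent.*

1. *Infinitely-often one-way functions do not exist.*
2. *Every samplable outcome process has a polynomial-time forecaster whose expected rate against tests of size $s$ is at most $Cs^CT^{-1/C}$, for some constant $C$.*
3. *Every samplable process with two outcomes has a polynomial-time forecaster whose expected rate against tests of size $s$ is $O(sT^{-0.47})$.*

The lower bounds apply to randomized forecasters that know the law of the outcomes. In high dimension the bound is sharp. If one-way functions exist, an efficient forecaster needs $d^{2/\varepsilon-O(1)}$ rounds to reach a fixed rate $\varepsilon$ against tests of size $d^2$. Restricting to efficient tests thus gains it essentially nothing, while an unbounded forecaster needs only $\tilde O(d^2/\varepsilon^2)$ rounds.

Under a concrete assumption, far simpler observers suffice. Roth and Shi [RS24] showed that polynomially many rounds give low swap regret to all agents who act on the forecasts. Their main open problem is to do this efficiently.

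**Corollary 2.** *Suppose some forecaster gives swap regret at most $\varepsilon$ to all agents with three actions, in total time $\mathrm{poly}(d,1/\varepsilon)$. Then learning with errors, with a polynomial modulus, is solvable in randomized polynomial time.*

For agents with two actions such a forecaster exists [KLST23].

Earlier computational lower bounds concern other tasks. The tests of Fortnow and Vohra [FV09] read the whole transcript. Gopalan, Hu and Rothblum [GHR24] show that it is hard to *audit* given forecasts. Here a test sees only the current forecast, which the forecaster chooses. Uniform-looking outcomes are therefore harmless, since the forecaster can predict the uniform distribution.

## 2 Calibration

We write $\|\cdot\|$ for the $\ell_1$ norm and $\Delta_d$ for the simplex. Outcomes $X_t$ are standard basis vectors. A forecaster $\mathcal A$ receives $d$, $T$, the past outcomes and private coins, and outputs $p_t\in\Delta_d$. It is *efficient* if its total time is polynomial in $d$ and $T$. A *samplable process* is a randomized algorithm that, given $d$ and $T$, outputs $X_{1:T}$ in time polynomial in both.

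A *test* is a map $f:\Delta_d\to[-1,1]^d$. Its *score* in round $t$ is $\langle f(p_t),X_t-p_t\rangle$.

**Definition 1.** The calibration rate with respect to a class $\mathcal F$ of tests is
$$C_T(X_{1:T},\mathcal A,\mathcal F)=\sup_{f\in\mathcal F}\ \mathbb E_{\mathcal A}\Big[\frac1T\sum_{t=1}^T\langle f(p_t),X_t-p_t\rangle\Big].$$

Taking the supremum inside the expectation, as in the strong calibration rate of [HK12], only increases the rate. Our lower bounds therefore cover that version too.

**Efficient tests:** For $s\ge d$, let $\mathcal C_s$ be the class of tests computed, in fixed-point notation, by Boolean circuits of size $s$. Their inputs are chosen among the first $s$ binary digits of the coordinates of $p$. There are $2^{O(s\log s)}$ such tests.

**Downstream agents:** An agent with $k$ actions has utility vectors $u_1,\dots,u_k\in[-1,1]^d$. A response rule maps each forecast $p$ to a random action $a$. It is *$\rho$-optimal* if $\mathbb E\langle u_a,p\rangle\ge\max_b\langle u_b,p\rangle-\rho$ for all $p$.

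**Definition 2.** A forecaster *gives swap regret $\rho$ to all $k$-action agents* if each such agent has a $\rho$-optimal rule for which
$$\mathbb E\Big[\frac1T\sum_t\langle u_{\pi(a_t)}-u_{a_t},X_t\rangle\Big]\le\rho$$
for every outcome sequence and every $\pi:[k]\to[k]$.

This covers exact best responses and the approximate ones of [RS24]. With two actions, swap regret is at most twice the positive part of external regret. The efficient forecaster of [KLST23] thus gives $\rho=O(d/\sqrt T)$.

Both of our tasks are statistically easy, by a standard argument.

**Lemma 3.** *Let $V$ be a $1/T$-net of $\Delta_d$ of size at most $(3T)^d$. If $\mathcal F$ has at most $N\ge2$ distinct restrictions to $V$, then some forecaster has rate $O(\sqrt{\log N/T})$ on every sequence.*

*Proof.* Run exponential weights on the scores of the $N$ tests, and let $\bar f_t$ be the weighted average test. For any outcome distribution $\mu$, the nearest $p\in V$ has $\langle\bar f_t(p),\mu-p\rangle\le1/T$. By the minimax theorem, some distribution on $V$ gives $\bar f_t$ expected score at most $1/T$ against every outcome. Draw $p_t$ from it and apply the regret bound of exponential weights. ∎

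For $\mathcal C_s$ this gives $O(\sqrt{s\log s/T})$. For three actions, take a sign vector times the indicator of a best-response region. These regions are intersections of two halfspaces, so $\log N=O(d^2\log T)$, and the swap regret is $O(d\sqrt{\log T/T})$.

## 3 Main Result

### 3.1 Cryptographic background

A polynomial-time function is *one-way* if, for every $c$, every randomized polynomial-time algorithm inverts it on a random $n$-bit input with probability below $n^{-c}$, for all large $n$. It is *infinitely-often* one-way if this holds for infinitely many $n$.

**Theorem 4** ([HILL99, GGM86] for (a), [IL89] for (b)).

*(a) If one-way functions exist, there is a keyed polynomial-time family $h_\kappa:\{0,1\}^n\to\{0,1\}^n$ with the following property. For every $c$, every randomized polynomial-time oracle algorithm distinguishes it from a random function with advantage below $n^{-c}$, for all large $n$. If infinitely-often one-way functions exist, this holds for infinitely many $n$.*

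*(b) Suppose infinitely-often one-way functions do not exist. Then for every polynomial-time $\Phi$ and every $c$, there is a randomized polynomial-time $I$ such that, for uniform $r\in\{0,1\}^n$ and all large $n$, the pairs $(r,\Phi(r))$ and $(I(1^n,\Phi(r)),\Phi(r))$ are within total variation $n^{-c}$.*

The problem $\mathrm{LWE}_n$ is to distinguish samples $(a,\langle\mathbf s,a\rangle+e)\in\mathbb Z_q^n\times\mathbb Z_q$ from uniform ones. The secret $\mathbf s$ and the vectors $a$ are uniform. We take $q$ to be the least power of two that is at least $n^{33}$. The noise $e$ is a rounded Gaussian of width $n$, so $\mathbb E|e|\le n$. An efficient distinguisher yields efficient quantum algorithms that approximate worst-case lattice problems to polynomial factors [Reg09, PRS17].

### 3.2 Distinguishing with a calibration algorithm

We will construct a process $P^h$ and a test $f^h$ from an oracle $h$. Any forecaster then yields a distinguisher.

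> **Algorithm 1.** *Input:* a forecaster $\mathcal A$ and an oracle $h$.
>
> 1. Draw $X_{1:T}\sim P^h$ and run $\mathcal A$ on it.
> 2. Draw $t$ uniformly from $[T]$.
> 3. Accept with probability $\frac12+\frac14\langle f^h(p_t),X_t-p_t\rangle$.

**Theorem 5.**

*(a) If infinitely-often one-way functions do not exist, every samplable process has an efficient forecaster with $\mathbb E\,C_T(X_{1:T},\mathcal A,\mathcal C_s)=O(\sqrt{s\log s/T})$ for all $s\ge d$.*

*(b) If one-way functions exist, there is a samplable process such that for every efficient $\mathcal A$, every fixed integer $k\ge1$ and all $T\le d^k$,*
$$\mathbb E\,C_T(X_{1:T},\mathcal A,\mathcal C_{d^2})\ge\frac2{k+1}-o(1)\qquad(d\to\infty).$$

*(c) If one-way functions exist, then for every $\delta>0$ there is a samplable process with $d=2$ such that for every efficient $\mathcal A$ and all large $T$,*
$$\mathbb E\,C_T(X_{1:T},\mathcal A,\mathcal C_{T^\delta})\ge T^{-0.46}.$$

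*With infinitely-often one-way functions, (b) and (c) hold along infinite sequences of $d$ and $T$, respectively.*

At $T=d^k$, an efficient forecaster attains $2/k+o(1)$ against all tests (Lemma 9). In (c), an unbounded forecaster attains $\tilde O(T^{-(1-\delta)/2})$.

**Theorem 6.** *There is a constant $c$ such that the following holds for all large $n$, all $d\ge n^{24}$ and all $T\le2^n$. Suppose a forecaster with total time $S$ gives swap regret $n^{-c}$ to all three-action agents. Then $\mathrm{LWE}_n$ can be distinguished with advantage $n^{-12}$ in time $S+T\,\mathrm{poly}(d)$.*

*Proof (Corollaries 1 and 2).* Theorem 5(a) shows that statement 1 implies statements 2 and 3. If statement 1 fails, part (b) with $T=d^k$ and $k>2C^2$ refutes statement 2, and part (c) with $\delta=0.005$ refutes statement 3. For Corollary 2, take $d=n^{24}$ and $\varepsilon=n^{-c}$ in Theorem 6. ∎

If $\mathrm{LWE}_n$ needs time $2^{n^{\Omega(1)}}$, Theorem 6 shows that serving three-action agents needs time $\exp(\min\{d,1/\varepsilon\}^{\Omega(1)})$.

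## 4 Analysis

We first give two processes that defeat every forecaster when $h$ is truly random. Statistical lower bounds may choose their test after seeing the transcript. Ours must be fixed in advance, and must read only a small part of $h$. We then give the matching forecaster.

### 4.1 Many outcomes

We use a randomly labeled tree, as do Peng [Pen25] and Zou. Betting on labels that have not yet appeared is Zou's idea, as described in [Tan27]. Our test finds such labels by a greedy search.

**Lemma 7.** *Let $T\le d^k$, $R=k+1$ and $K=\lceil d^{k/R}\rceil$. There are a process $P^h$ and a test $f^h$ making at most $RK$ queries such that, for random $h$, every forecaster has expected score at least $2/R-4R\sqrt{K/d}$ in every round.*

*Proof.* Give each node $v$ of the $K$-ary tree of depth $R$ an independent uniform label $h(v)\in[d]$. Identify round $t$ with the leaf $t_1\cdots t_R$ given by the base-$K$ digits of $t-1$. The outcome is $h(t_{\le\ell})$, for a fresh uniform $\ell\in[R]$.

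For a node $v$ of depth $\ell-1$, put
$$S(v,j)=\{h(vi):i>j\}\ \text{ if }\ell<R,\qquad S(v,j)=\{h(vi):i\ge j\}\ \text{ if }\ell=R.$$
Let $\lambda=\sqrt{K/d}$. Given $p$, for $\ell=1,\dots,R$ the test takes $j_\ell$ to be the least $j\ge0$ with $p(S(j_{<\ell},j))\le\lambda$. It sets $S=\bigcup_\ell S(j_{<\ell},j_\ell)$ and outputs $2\cdot\mathbf 1_S-\mathbf 1$. Its score is $2(X_t(S)-p_t(S))$, and $p_t(S)\le R\lambda$ always.

The labels in $S(t_{<\ell},t_\ell)$ have no influence before round $t$, so they are independent of $p_t$. The expected mass of this set is thus at most $K/d$. By Markov's inequality, all $R$ such sets have mass at most $\lambda$ with probability at least $1-R\lambda$.

On that event, let $\ell$ be the first level with $j_\ell\ne t_\ell$, or $R$ if there is none. Minimality gives $j_\ell\le t_\ell$, strictly if $\ell<R$. Hence $h(t_{\le\ell})\in S$. It follows that $\mathbb E X_t(S)\ge1/R-\lambda$, which proves the claim. ∎

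### 4.2 Two outcomes

Here we identify outcomes and forecasts with their first coordinates. The process is in the spirit of the sign-preservation arguments of [QV21] and the oblivious adversary of [DDF+25].

**Lemma 8.** *For $d=2$ and large $T$, there are a process $P^h$ and a test $f^h$ making $O(\log T)$ queries such that, for random $h$, every forecaster has expected score at least $T^{-0.459}$ in every round.*

*Proof.* Let $L$ be the least positive multiple of 5 with $9^L\binom L{L/5}\ge T$. Give each binary string $v$ of length at most $L$ an independent sign $h(v)$.

*The process.* Let $I_\emptyset=[1/3,2/3)$. Let $I_{v0}$ be the middle third of $I_v$. Let $I_{v1}$ be its right third if $h(v)=1$, and its left third otherwise. Write $c_v$ for the center of $I_v$. For a leaf $u$, put
$$\mu_u=c_u+h(u)\Delta\in I_u,\qquad\Delta=3^{-L}/12.$$
Visit the leaves with exactly $L/5$ zeros in lexicographic order. At each, emit $9^L$ independent bits of mean $\mu_u$. Stop after $T$ rounds.

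*The test.* Let $\eta=1/L$. At a leaf, put $w_u(p)=\mathrm{sign}(\mu_u-p)$. At other nodes, put
$$w_v(p)=\begin{cases}\frac12h(v)+\frac{1-\eta}2\,w_{v0}(p)&p\in I_{v0},\\(1-\eta)\,w_{v1}(p)&p\in I_{v1},\\ \mathrm{sign}(c_v-p)&\text{otherwise.}\end{cases}$$
The test is $(w_\emptyset,0)$. It is bounded by 1 and is evaluated along a single path.

*The score.* Fix a round $t$ spent at leaf $u$. For each prefix $v0$ of $u$, call $h(v)$ and all signs in the subtree of $v1$ *hidden*. The means of the leaves up to $u$ do not depend on the hidden signs, and so neither does $p_t$. Let $\bar w_v$ be the average of $w_v$ over them.

Fix $p\ne\mu_u$ and let $\sigma=\mathrm{sign}(\mu_u-p)$. We claim that for each prefix $v$ of $u$,
$$\sigma\bar w_v(p)\ge\tfrac\eta2(1-\eta)^{L-|v|}\,2^{-z(v)},\tag{1}$$
where $z(v)$ counts the zeros of $u$ after $v$. This is clear for $v=u$, and we argue upwards.

Suppose $v0$ is a prefix of $u$.

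- If $p\in I_{v0}$, then $h(v)$ averages to zero and (1) follows by induction.
- Otherwise $\mathrm{sign}(c_v-p)=\sigma$, and $p\in I_{v1}$ with probability at most $1/2$. So $\sigma\bar w_v(p)\ge\frac12-\frac{1-\eta}2=\frac\eta2$.

Suppose $v1$ is a prefix of $u$.

- If $p\in I_{v1}$, then (1) follows by induction.
- If $p\in I_{v0}$, then $\sigma=h(v)$, so $\sigma w_v(p)\ge\eta/2$.
- Otherwise $\sigma w_v(p)=1$.

By (1), the expected score is
$$\mathbb E[\bar w_\emptyset(p_t)(\mu_u-p_t)]\ge\frac{2^{-L/5}}{8L}\,\mathbb E|\mu_u-p_t|.$$
Now fix all signs except $h(u)$. Its two values give laws of the past outcomes with KL divergence at most $9^L\cdot18\Delta^2=1/8$, hence total variation at most $1/4$. The two values of $\mu_u$ are $2\Delta$ apart, so $|\mu_u-p_t|\ge\Delta$ with probability at least $3/8$.

The expected score is therefore $\Omega(2^{-L/5}3^{-L}/L)$, which exceeds $2^{-1.785L}$ for large $L$. Minimality of $L$ and Stirling's formula give $T\ge2^{3.89L}$ for large $L$. Finally, $1.785/3.89<0.459$. ∎

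### 4.3 A matching forecaster

The next bound is not new. The forecaster is that of [FM26], the constant 2 is Zou's, and the shifted weights and the use of Boole's identity follow [Tan27]. We include a proof to make clear that the constant is attained efficiently.

**Lemma 9.** *An efficient forecaster has rate at most $(2\ln d+O(1))/\ln T$ against all tests, on every sequence.*

*Proof.* Let $Z_j=\sum_{i\le j}1/(i-\frac12)$, and put
$$a_t=\sum_{r<t}\frac{X_r}{t-\frac12-r},\qquad b_t=\sum_{r\ge t}\frac{X_r}{r-t+\frac12}.$$
In round $r$, choose $t\le r$ with probability $1/((r-t+\frac12)Z_T)$ and forecast $a_t/\|a_t\|$. Use a fixed forecast if $t=1$, and with the leftover probability.

The choice $t$ contributes at most $\big(\|b_t-a_t\|+\big|\|b_t\|-\|a_t\|\big|\big)/Z_T$ to the expected total score. We have $\|a_t\|=Z_{t-1}$, $\|b_t\|=Z_{T-t+1}$ and $\sum_{j=0}^T(Z_T-Z_j)\le2T$. The total, including the leftover, is thus at most $\big(\sum_t\|b_t-a_t\|+O(T)\big)/Z_T$.

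Suppose an outcome occurs in a set $E$ of $N\ge1$ rounds. Its coordinate in $b_t-a_t$ is $g(t-\frac12)$, where $g(x)=\sum_{r\in E}1/(r-x)$. By Boole's identity, $\{|g|>\tau\}$ consists of $2N$ intervals of total length $2N/\tau$. By Hilbert's inequality, $\sum_tg(t-\frac12)^2\le\pi^2N$. Hence
$$\sum_t|g(t-\tfrac12)|\le\int_0^1\min\{T,2N/\tau+2N\}\,d\tau+\pi^2N\le2N\ln(T/N)+O(N).$$
Summing over outcomes gives at most $2T\ln d+O(T)$, and $Z_T\ge\ln T$. ∎

## 5 Proof (of Theorem 5)

*Part (a).* Let $\mu_t$ be the conditional law of $X_t$ given $X_{<t}$. Let $\Phi$ map the sampler's coins to $X_{<t}$. Pad the coins to a polynomial length, at least $dT$, that encodes $(d,T,t)$.

Given $X_{<t}$, run the inverter of Theorem 4(b), rerun the sampler on the resulting coins, and take its $t$-th outcome. Let $\mu_t'$ be the law of this sample. For all but finitely many $(d,T)$, we have $\mathbb E\|\mu_t-\mu_t'\|\le2/T$. Forecast the empirical distribution of $dT$ such samples. Then $\mathbb E\|p_t-\mu_t\|\le3/\sqrt T$.

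For each $f$, the terms $\langle f(p_t),X_t-\mu_t\rangle$ are bounded martingale differences. Azuma's inequality and a union bound over $\mathcal C_s$ finish the proof.

*Parts (b) and (c).* For (b), use Lemma 7 with the least $k\ge1$ such that $T\le d^k$. For (c), use Lemma 8.

Let the test first round its input to a point of $\Delta_d$ with $O(\log(dT))$ digits per coordinate, and round its output similarly. The lemmas apply to the rounded forecaster, so their bounds change by $O(1/(dT))$.

Now draw the labels from $h_\kappa$ for a random key, with security parameter $n=\lfloor d^\gamma\rfloor$ in (b) and $n=\lfloor T^\gamma\rfloor$ in (c). The process is samplable. Choose the constant $\gamma>0$ so that $h_\kappa$ has circuits of size at most $d$ in (b), and $T^{\delta/2}$ in (c). For every key, the test then has size $RKd\,\mathrm{polylog}(d)\le d^2$ in (b), and $T^{\delta/2}\mathrm{polylog}(T)\le T^\delta$ in (c). Consequently $\mathbb E\,C_T$ is at least the expected average score of $f^{h_\kappa}$.

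Algorithm 1 runs in time $\mathrm{poly}(n)$. Each $n$ corresponds to polynomially many pairs $(d,T)$, and a uniform distinguisher can find a nearly best pair by simulation. By Theorem 4(a), the expected score therefore differs from its value under a random $h$ by less than any given inverse polynomial. This holds for all large $n$, or for infinitely many $n$ under the weaker assumption. Lemmas 7 and 8 give the claims. ∎

## 6 Proof (of Theorem 6)

An agent with three actions cannot carry out the search of Lemma 7. Instead, the process will display a *name* for each node on the current path, and the labels below a node will be LWE functions of its name. Simple tests can read a name off the forecast whenever the forecast is nearly certain of it. We show that this certainty propagates down the tree, until the forecaster predicts a name that has never appeared.

### 6.1 From agents to ridge tests

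Let $\mathcal R$ be the class of tests $p\mapsto\langle w,p\rangle_+\,v$ with $w,v\in[-1,1]^d$.

**Lemma 10.** *If $\mathcal A$ gives swap regret $\rho\in(0,1]$ to all three-action agents, then $C_T(X_{1:T},\mathcal A,\mathcal R)\le61\rho^{1/4}$ on every sequence.*

*Proof.* Let $\delta=\rho^{1/4}$. For $r\in[-1,2]$, consider the agent
$$u_1=0,\qquad u_2=(v-r\mathbf 1)/4,\qquad u_3=(r\mathbf 1-v-\delta w)/4.$$
Action 1 is optimal exactly on the wedge $W_r=\{p:\langle v,p\rangle\le r\le\langle v+\delta w,p\rangle\}$.

Let $D_r(p)$ be the distance from $r$ to the nearer of $\langle v,p\rangle$ and $\langle v+\delta w,p\rangle$. Playing action 1 outside $W_r$, or another action inside it, is suboptimal by at least $D_r(p)/4$. The swap $1\to2$ therefore gives, for uniform $t$,
$$\mathbb E\big[\mathbf 1_{W_r}(p_t)(\langle v,X_t\rangle-r)\big]\le4\rho+3\,\mathbb E\min\{1,4\rho/D_r(p_t)\}.$$
Integrate over $r$. The left side becomes at least $\delta\,\mathbb E[\langle w,p_t\rangle_+\langle v,X_t-p_t\rangle]-\delta^2/2$. Splitting at $D_r=\sqrt\rho$, the right side becomes at most $12\rho+48\sqrt\rho$. Divide by $\delta$. ∎

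From now on, $\varepsilon=61n^{-c/4}$ denotes this bound.

### 6.2 The process

Let $K$ be the least power of two that is at least $n^{22}$, and put
$$m=n\log_2q,\qquad B=n(m+1),\qquad\lambda=n^{-9},\qquad\gamma=1/(4nm).$$
Let $a:\mathbb Z^m\to\mathbb Z_q^n$ be the linear map that reads blocks of $\log_2q$ coordinates as binary numbers. It is a bijection on $\{0,1\}^m$. For $M\in\{2,K\}$, let $\mathrm{top}_M(b)=\lfloor M(b\bmod q)/q\rfloor$.

A *rule* with range $M$ has a uniform key $(\mathbf s,o)\in\mathbb Z_q^n\times\mathbb Z_q$. Its value at $z$ is $\mathrm{top}_M(\langle\mathbf s,a(z)\rangle+o)$. Its *noisy* value has fresh LWE noise added inside the parentheses.

For each level $\ell\in[n]$, draw a rule $g_\ell$ with range $K$. Also draw rules $f_{\ell,b,i}$ with range 2, for $b\in\{0,1\}$ and $i\in[m]$. Label the binary tree of depth $n$ as follows.

- The root has a uniform name $z_\emptyset\in\{0,1\}^m$.
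- A node $v$ of depth $\ell-1$ has a *password* $c_v$, the noisy value of $g_\ell(z_v)$.
- Bit $i$ of the name $z_{vb}$ is the noisy value of $f_{\ell,b,i}(z_v)$.

Only ancestors of the first $T$ leaves need to be generated.

Let $b_1\cdots b_n$ be the binary digits of $t-1$, and let $v_\ell=b_1\cdots b_\ell$. The *state* $x\in\{0,1\}^d$ in round $t$ has name coordinates $x_{(\ell,i)}=z_{v_\ell}(i)$. It also has password coordinates $x_{[\ell,c']}$, equal to 1 exactly when $b_\ell=1$ and $c'=c_{v_{\ell-1}}$. All other coordinates are 0. The outcome is $j$ with probability $x_j/B$, and a fixed spare outcome with the remaining probability. This uses fewer than $n^{24}$ outcomes.

Below, $t$ is uniform in $[T]$ and $y=Bp_t$. Let $\hat z_\ell\in\mathbb Z^m$ be the level-$\ell$ name coordinates of $y$, rounded to the nearest integers. Put $\hat z_0=z_\emptyset$.

### 6.3 Tests that read names

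Following Barron [Bar93], for $\phi:B\Delta_d\to\mathbb C$ let $\|\phi\|_*$ be the infimum of $\int(1+\|\omega\|_\infty)^2\,d|\nu|$ over representations $\phi(y)=\int e^{\mathrm i\langle\omega,y\rangle}d\nu(\omega)$. This norm is submultiplicative. Rescaling fixed Schwartz functions gives $\|y_j\|_*=O(B)$ and $\|e^{-y_j^2/\lambda^2}\|_*=O(\lambda^{-2})$.

**Lemma 11.** *If a real function $\phi$ is determined by the keys and $z_\emptyset$, and $\|\phi\|_*\le A$, then $|\mathbb E[\phi(y)(y_j-x_j)]|\le4B^3A\varepsilon$ for every name or password coordinate $j$.*

*Proof.* Taking real parts, it suffices to treat $\cos(\langle\omega,y\rangle+\varphi)$. Write this as $G(\langle w,p\rangle)$, where $\|w\|_\infty\le1$, $G(u)=\cos(Wu+\varphi)$ and $W=B\|\omega\|_\infty$. On $[-1,1]$,
$$G(u)=G(-1)+G'(-1)(u+1)+\int_{-1}^1G''(\theta)(u-\theta)_+\,d\theta.$$
Also $1=\langle\mathbf 1,p\rangle_+$ and $(\langle w,p\rangle-\theta)_+=2\langle(w-\theta\mathbf 1)/2,p\rangle_+$. So the cosine is a combination of ridge functions of total weight at most $1+2W+4W^2\le4B^2(1+\|\omega\|_\infty)^2$.

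Apply Lemma 10 with $v=\pm e_j$. Given the keys, the labels, $t$ and $p_t$, the mean of $BX_t(j)$ is $x_j$, which proves the claim. ∎

Let $P$ be the fourfold convolution of the indicator of $[-\frac14,\frac14]$, scaled so that $P(0)=1$. It is supported on $[-1,1]$, takes values in $[0,1]$, and has a nonnegative Fourier transform. For $|u|\le\frac12$ it equals $1-6u^2+6|u|^3$, so $1-P(u)\le6u^2$ everywhere. Write $\lceil u\rfloor$ for the integer nearest $u$, and put
$$\kappa(u)=P\big((u-\lceil u\rfloor)/\gamma\big).$$
The next lemma lets us multiply many such windows at polynomial cost.

**Lemma 12.** *For any set $J$ of coordinates and any $\theta\in\mathbb R^J$,*
$$\Big\|\prod_{j\in J}\kappa(y_j)e^{\mathrm i\theta_j\lceil y_j\rfloor}\Big\|_*\le2+24|J|/\gamma^2.$$

*Proof.* Let $Q(u)=P(u/\gamma)$. By Poisson summation,
$$\kappa(u)e^{\mathrm i\theta\lceil u\rfloor}=\sum_{l\in\mathbb Z}e^{\mathrm i\theta l}Q(u-l)=\sum_{l\in\mathbb Z}\hat Q(\theta+2\pi l)\,e^{\mathrm i(\theta+2\pi l)u}.$$
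The coefficients are nonnegative, and setting $u=0$ shows that they sum to 1. So this is the characteristic function of a random frequency, with second moment $-Q''(0)=12/\gamma^2$. The product corresponds to independent frequencies. Now use $(1+\|\omega\|_\infty)^2\le2+2\|\omega\|_2^2$. ∎

Let $\psi_\ell$ be the product of $\kappa(y_j)$ over the name coordinates of levels $1,\dots,\ell$, with $\psi_0=1$. Fix a level $\ell$ and a name coordinate $j=(\ell,i)$. Write $\psi=\psi_{\ell-1}$, and define
$$\hat c=g_\ell(\hat z_{\ell-1}),\qquad\Lambda=e^{-y_{[\ell,\hat c]}^2/\lambda^2},\qquad\hat x_j=\Lambda f_{\ell,0,i}(\hat z_{\ell-1})+(1-\Lambda)f_{\ell,1,i}(\hat z_{\ell-1}).$$
Thus $\hat x_j\in[0,1]$ is a guess for $x_j$. It follows the right child when the forecast puts mass on the password.

We use the functions
$$\psi\Lambda\,\mathbf 1[\hat c=c'],\qquad\psi\cdot(y_j-\hat x_j),\qquad\psi\,\kappa(y_j)(y_j-\hat x_j).\tag{2}$$
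Any map $\mathbb Z_q\to[0,1]$ is a combination of characters of total weight at most $q$. A character of $\langle\mathbf s,a(\hat z)\rangle$ has the form $e^{\mathrm i\langle\theta,\hat z\rangle}$. Expanding over the $K$ values of $\hat c$ and applying Lemma 12, each function in (2) has norm $n^{O(1)}$.

We choose the constant $c$ so that Lemma 11 gives the bound $\tau:=n^{-9}/K$ for all of them.

### 6.4 Certainty propagates

Define
$$G_\ell=\mathbf 1[b_\ell=0]\min\{1,\ y_{[\ell,c_{v_{\ell-1}}]}/\lambda\},\qquad Z=\max\big\{G_1,\dots,G_n,\ \mathbf 1[\hat z_n=z_{v_n}]\big\}.$$
The statistic $Z$ measures whether the forecast anticipates an unseen password or leaf name. It can be computed from the labels, without the keys.

**Lemma 13.** *For large $n$, $\mathbb EZ>n^{-9}$.*

*Proof.* Suppose not. Let $E_\ell$ be the event that $\hat z_{\ell'}=z_{v_{\ell'}}$ for all $\ell'\le\ell$. Put
$$\alpha_\ell=1-\mathbb E\psi_\ell,\qquad\beta_\ell=\mathbb E[\psi_\ell\mathbf 1_{\neg E_\ell}],\qquad\xi=4n^{-9}.$$
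So $\alpha_\ell$ measures uncertainty and $\beta_\ell$ measures mistaken certainty, and $\alpha_0=\beta_0=0$. Fix $j=(\ell,i)$ and let $D=|\hat x_j-x_j|$.

*Step 1: the guess is accurate.* The offset $o$ of a level-$\ell$ rule is uniform and independent of $z_{v_{\ell-1}}$. So noise changes the rule's value with probability at most $Mn/q$. The labels $c_{v_{\ell-1}}$ and $z_{v_\ell}$ thus equal their noiseless values, except with probability $(K+2m)n/q\le n^{-9}$. Suppose that they do, and that $E_{\ell-1}$ holds.

If $b_\ell=0$, then $D\le1-\Lambda\le G_\ell\le Z$. If $b_\ell=1$, then $D\le\Lambda=\Lambda x_{[\ell,\hat c]}$. Summing the first test in (2) over $c'$ gives
$$\mathbb E[\psi\Lambda x_{[\ell,\hat c]}]\le\mathbb E[\psi\Lambda y_{[\ell,\hat c]}]+K\tau\le\lambda+K\tau.$$
Altogether,
$$\mathbb E[\psi\mathbf 1_{E_{\ell-1}}D]\le\xi,\qquad\mathbb E[\psi D]\le\beta_{\ell-1}+\xi.\tag{3}$$

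*Step 2: the forecast stays certain.* We have $(y_j-\hat x_j)(y_j-x_j)\ge\frac12(y_j-x_j)^2-\frac12D$. The second test in (2) therefore gives
$$\mathbb E[\psi(y_j-x_j)^2]\le\beta_{\ell-1}+\xi+2\tau.$$
Since $1-\kappa(y_j)\le6(y_j-x_j)^2/\gamma^2$, summing over $i$ yields
$$\alpha_\ell\le\alpha_{\ell-1}+6m\gamma^{-2}(\beta_{\ell-1}+3\xi).\tag{4}$$

*Step 3: it is rarely certain and wrong.* As $x_j\in\{0,1\}$,
$$(y_j-\hat x_j)(y_j-x_j)=(1-D)(y_j-x_j)^2+D\,y_j(y_j-1).$$
If $\kappa(y_j)>0$, then $y_j$ is within $\gamma$ of an integer, so $y_j(y_j-1)\ge-\gamma$. If also $\lceil y_j\rfloor\ne x_j$, then $(y_j-x_j)^2\ge\frac12$. The third test in (2) therefore gives
$$\mathbb E\big[\psi\kappa(y_j)(1-D)\mathbf 1[\lceil y_j\rfloor\ne x_j]\big]\le2\tau+2\gamma\,\mathbb E[\psi D].$$
With (3), this implies
$$\mathbb E\big[\psi\kappa(y_j)\mathbf 1_{E_{\ell-1}}\mathbf 1[\lceil y_j\rfloor\ne x_j]\big]\le2\gamma\beta_{\ell-1}+4\xi.$$
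Summing over $i$ yields
$$\beta_\ell\le\big(1+\tfrac1{2n}\big)\beta_{\ell-1}+4m\xi.\tag{5}$$

By (5), $\beta_\ell\le7nm\xi$ for all $\ell\le n$. Then (4) gives $\alpha_n\le960(nm)^4\xi=O(\log^4n/n)$. Hence $\mathbb EZ\ge\Pr[E_n]\ge1-\alpha_n-\beta_n>\frac12$, a contradiction. ∎

### 6.5 The distinguisher

Suppose instead that all names and passwords are independent and uniform. When $b_\ell=0$, the password $c_{v_{\ell-1}}$ is independent of $p_t$, so $\mathbb EG_\ell\le B/(K\lambda)$. The leaf name is also independent of $p_t$. Hence
$$\mathbb EZ\le\frac{nB}{K\lambda}+2^{-m}=O(n^{-10}\log n).$$

Order the $N=n(2m+1)$ rules by level. In hybrid $H_j$, the first $j$ rules output a fresh uniform value at each node. Thus $H_0$ is our process and $H_N$ is the uniform one.

Given $T$ challenge pairs $(a,b)$, pick $j\in[N]$ uniformly and let $\ell$ be its level. In both $H_{j-1}$ and $H_j$, the names at depth $\ell-1$ are uniform, and independent of each other and of all earlier labels. Take these names to be the binary expansions of the vectors $a$. Take the outputs of rule $j$ to be $\mathrm{top}_M(b+o)$, for a single uniform $o$, and generate everything else directly.

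LWE samples produce $H_{j-1}$. Uniform samples produce $H_j$, because $M$ divides $q$. Run $\mathcal A$ once, pick $t$, and accept with probability $Z$. By Lemma 13, the advantage is at least $n^{-9}/(2N)\ge n^{-12}$ for large $n$. ∎

## 7 Discussion and Open Problems

For samplable outcomes and efficient tests, the obstacle to calibration is exactly the existence of one-way functions. No assumption about fixed points is needed. Some questions remain:

- With two outcomes, are efficient tests exactly as strong as all tests against efficient forecasters? We do not claim that the exponent $0.46$ is optimal.
- What is the exact running time needed to serve three-action agents? The polynomials in Theorem 6 are large.
- Does Theorem 5(a) extend to efficient processes that react to past forecasts?
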